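\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\uk}{\underline{\kappa}}
\newcommand{\ok}{\overline{\kappa}}
\newcommand{\vs}{\overline{\varsigma}}

\title{A Short Proof of the Dwell-Time Stability Criterion\\ for Multi-Dimensional Switched Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-mode multi-dimensional ($M^3D$) system switches among subsystems whose dimensions may differ. Xue, Tang, Ren and Qian gave a criterion for its practical and asymptotic stability in terms of Lyapunov-like functions and slow/fast transition-dependent average dwell times. The criterion allows unstable subsystems and non-vanishing impulses. We give a short proof of it, with the same ultimate bound. We subtract the free response from the Lyapunov-like function and go back to the last switching at which the remainder lies below a fixed threshold. The bound then follows from one interval, with no expansion over past impulses and no series. As in the original proof, the dwell-time constants are uniform, the initial active period is counted, and a switching at the left endpoint of an interval is not. An example shows that the criterion fails without uniformity, and that its constant can fail if the left endpoint is counted.
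\end{abstract}

\noindent\textbf{Summary of Main Acronyms}

\smallskip
\noindent{\small
\begin{tabular}{ll}
\hline
\textbf{Acronym} & \textbf{Meaning}\\
\hline
$M^3D$ & Multi-Mode Multi-Dimensional\\
TDADT & Transition-Dependent Average Dwell Time\\
GUPS & Global Uniform Practical Stability\\
GUAS & Global Uniform Asymptotic Stability\\
ISS & Input-to-State Stability\\
\hline
\end{tabular}}

\section{Introduction}\label{sec:intro}

A standard way to establish the stability of a switched system is to give each subsystem a Lyapunov-like function and to restrict the switching rate. The average dwell time of \cite{HM} is such a restriction. It was made mode-dependent in \cite{Z12}, and a fast version for unstable subsystems was used in \cite{Z17}. In some applications the state dimension also changes at the switchings, as when agents enter or leave a network. The resulting models are called $M^3D$ systems \cite{Ver}. An entering agent brings a state of its own, so the Lyapunov-like function may jump by an amount that does not vanish with the state. In general one can then expect only practical stability.

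Xue, Tang, Ren and Qian \cite[Theorem 1]{X} gave a criterion for this situation, with an explicit ultimate bound. It underlies their results on linear $M^3D$ systems and open multi-agent systems. The framework was extended to perturbed linear agents in \cite{XXS}, and the criterion was applied to open multi-robot systems in \cite{SDD}. The proof in \cite{X} expands the Lyapunov-like function over all past switchings, with one term for each impulse. It regroups every term by transitions, estimates it on its own interval, and sums the resulting series.

A different technique is familiar from the ISS theory of impulsive systems \cite{HLT,MH}. While the Lyapunov function exceeds a threshold, the input is absorbed into its growth rates. The closest argument to ours is the proof of \cite[Theorem 3.1]{MH}, which goes back to the last time at which the function is below the threshold. When this technique is applied directly to the present problem, the dwell-time margin has to be split: one part absorbs the impulses and the other makes the initial state decay. This introduces an auxiliary parameter and leads to a larger ultimate bound than that of \cite{X}.

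Our observation is that no splitting is needed if the free response is subtracted first. The remainder starts at zero and only has to stay bounded, so the whole margin is available for the impulses. Superposition, the threshold technique and the dwell-time estimate of the free response are all known. We have not found them combined in this way. The contributions are as follows.
\begin{enumerate}
\item We give a self-contained proof of both the practical and the asymptotic parts of \cite[Theorem 1]{X}, with the same ultimate bound. We use the conventions of the original proof: the constants are uniform and the switchings are counted as in Definition \ref{def:tdadt} below. The estimate at a given time involves at most two intervals, whatever the number of switchings.
\item The wording of \cite{X} leaves the uniformity implicit, and its definition of the counts differs from the one used in its proof. We show that both points matter, and we give the corrected bound for the literal definition.
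\end{enumerate}

Section \ref{sec:prelim} describes the system. Section \ref{sec:main} contains the theorem and its complete proof. Section \ref{sec:hyp}, on which the proof does not depend, examines the hypotheses. Section \ref{sec:concl} concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathcal{K}_\infty$ and $\mathcal{KL}$ are the usual classes of comparison functions, and $g(t^-)$ is the left limit of $g$ at $t$. We follow the notation of \cite{X} with some tildes omitted, and we quote equation numbers from its arXiv version.

\section{System formulation and preliminaries}\label{sec:prelim}

\subsection{System dynamics}

Let $\cP$ be a finite set of modes. It is the disjoint union of the set $\cP_s$ of asymptotically stable modes and the set $\cP_u$ of all other modes, which we call unstable. A switching signal $\sigma:[t_0,\infty)\to\cP$ is right-continuous and piecewise constant. Its switching instants $t_1<t_2<\cdots$ lie in $(t_0,\infty)$, with finitely many in each bounded interval. The $M^3D$ system is
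\begin{equation}\label{eq:sys}
\dot x(t)=f_{\sigma(t)}(x(t)),\qquad x(t)\in\mathbb{R}^{n_{\sigma(t)}},
\end{equation}
where each $f_\phi:\mathbb{R}^{n_\phi}\to\mathbb{R}^{n_\phi}$ is locally Lipschitz and vanishes at $0$. The intervals $[t_k,t_{k+1})$, $k\ge0$, are the \emph{active periods}. If the switchings stop, the last period is unbounded.

\subsection{State transitions at switching instants}

Solutions are right-continuous, and for $k\ge1$ they satisfy
\begin{equation}\label{eq:trans}
x(t_k)=\Xi_{\sigma(t_k),\sigma(t_k^-)}\,x(t_k^-)+\Phi_k .
\end{equation}
The $0$-$1$ matrix $\Xi_{\sigma(t_k),\sigma(t_k^-)}$ deletes or inserts coordinates, and the vector $\Phi_k$ is an impulse. As in \cite[Theorem 1]{X}, these transitions are restricted only through the inequality \eqref{eq:jump} below.

\subsection{Related concepts}

Fix a class of switching signals, called admissible.

\begin{definition}\label{def:gups}
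The system \eqref{eq:sys}--\eqref{eq:trans} is \emph{GUPS} with ultimate bound $\epsilon\ge0$ if there is $\beta\in\mathcal{KL}$ such that
\[
\|x(t)\|\le\beta(\|x(t_0)\|,t-t_0)+\epsilon
\]
for all initial states, all admissible signals and all $t\ge t_0$. It is \emph{GUAS} if this holds with $\epsilon=0$.
\end{definition}

A \emph{type} is a pair $p=(\phi,\hat\phi)\in\cP\times\cP$. It is called stable or unstable according to its first entry $\phi$. For $k\ge1$, the switching at $t_k$ and the period that it starts have type $p_k=(\sigma(t_k),\sigma(t_k^-))$. The initial period is assigned any type $p_0$ with first entry $\sigma(t_0)$. Fix constants $\hat N_p\ge0$ for the stable types and $\hat N_p\le0$ for the unstable types.

\begin{definition}\label{def:tdadt}
For $j\ge0$ and $t\ge t_j$, let $N_p=N_p(t_j,t)$ be the number of switchings of type $p$ in $(t_j,t]$. Let $T_p=T_p(t_j,t)$ be the time within $[t_j,t]$ spent in periods of type $p$, so that $\sum_pT_p=t-t_j$. A number $\tau_p=\tau_p(t_j,t)>0$ is a \emph{piecewise TDADT} if
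\begin{align}
N_p&\le\hat N_p+T_p/\tau_p\qquad\text{for stable $p$ (slow switching)},\label{eq:slow}\\
N_p&\ge\hat N_p+T_p/\tau_p\qquad\text{for unstable $p$ (fast switching)}.\label{eq:fast}
\end{align}
\end{definition}

These are the counts with which Eqs.~(15) and (16) of \cite{X} follow from its Eq.~(14). The literal wording of \cite[Definition 2]{X} is treated in Section \ref{sec:count}.

\section{Stability analysis of $M^3D$ systems}\label{sec:main}

Given non-negative functions $V_\phi(t,x)$, $\phi\in\cP$, we write $V(t)=V_{\sigma(t)}(t,x(t))$ along a solution. Given rates $\gamma_\phi$, we put $\gamma_p=\gamma_\phi$ for $p=(\phi,\hat\phi)$. An inequality $\dot g\le\gamma g$ on an active period is used only in its integrated form, namely that $\e^{-\gamma t}g(t)$ is non-increasing there.

\begin{theorem}[{\cite[Theorem 1]{X}}]\label{thm:main}
Suppose that there are functions $\uk,\ok\in\mathcal{K}_\infty$ and constants $\gamma_\phi$, $\Omega_p$ and $\Theta\ge0$ such that, along every solution under every admissible signal,
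\begin{align}
&\uk(\|x(t)\|)\le V(t)\le\ok(\|x(t)\|),\label{eq:sandwich}\\
&\dot V(t)\le\gamma_{\sigma(t)}V(t)\quad\text{on each active period},\label{eq:flow}\\
&V(t_k)\le\Omega_{p_k}V(t_k^-)+\Theta\quad\text{for }k\ge1,\label{eq:jump}
\end{align}
where $\gamma_p<0$, $\Omega_p>1$ for stable $p$, and $\gamma_p>0$, $0<\Omega_p<1$ for unstable $p$. Suppose also that there are constants $\lambda>0$, $\vs<0$ and $\tilde N\in\mathbb{R}$ with the following property. For every admissible signal and every $t\ge t_0$, there are piecewise TDADTs such that the numbers
\[
\varsigma_p(t_j,t)=\gamma_p\tau_p(t_j,t)+\ln\Omega_p
\]
satisfy
\begin{align}
&\max_p\frac{\varsigma_p(t_0,t)}{\tau_p(t_0,t)}\le-\lambda,\label{eq:H0}\\
&\max_p\varsigma_p(t_j,t)\le\vs,\qquad\sum_p\varsigma_p(t_j,t)\hat N_p\ge\tilde N\qquad(j\ge1,\ t_j\le t).\label{eq:H1}
\end{align}
Put $c=\exp\big(\sum_p\hat N_p\ln\Omega_p\big)$. Then, for all $t\ge t_0$,
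\begin{equation}\label{eq:bound}
V(t)\le c\,\e^{-\lambda(t-t_0)}V(t_0)+\tilde\epsilon,\qquad\text{where}\quad\tilde\epsilon=\frac{\Theta\,c\,\e^{-\tilde N}}{1-\e^{\vs}},
\end{equation}
and the system is GUPS with $\epsilon=\uk^{-1}(\tilde\epsilon)$. If $\Theta=0$, then \eqref{eq:H1} can be dropped, \eqref{eq:bound} holds with $\tilde\epsilon=0$, and the system is GUAS.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:sandwich} and \eqref{eq:flow}, no solution escapes in finite time. The numbers $\ln\Omega_p$ and $-\gamma_p\tau_p$ are positive for stable $p$ and negative for unstable $p$. Multiplying \eqref{eq:slow} or \eqref{eq:fast} by them gives, for every type,
\begin{align}
N_p\ln\Omega_p&\le(\hat N_p+T_p/\tau_p)\ln\Omega_p,\label{eq:A}\\
\gamma_p(T_p-\tau_pN_p)&\le-\gamma_p\tau_p\hat N_p.\label{eq:B}
\end{align}

\emph{Step 1: subtract the free response.} Let $Y$ start at $Y(t_0)=V(t_0)$ and obey $\dot Y=\gamma_{\sigma(t)}Y$ and $Y(t_k)=\Omega_{p_k}Y(t_k^-)$. By \eqref{eq:A} on $[t_0,t]$ and \eqref{eq:H0},
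\begin{equation}\label{eq:Y}
Y(t)=V(t_0)\exp\sum_p\big(\gamma_pT_p+N_p\ln\Omega_p\big)\le c\,\e^{-\lambda(t-t_0)}V(t_0).
\end{equation}
It remains to show that $W=V-Y$ satisfies $W(t)\le\tilde\epsilon$. By linearity, $W$ obeys \eqref{eq:flow} and \eqref{eq:jump}, and $W(t_0)=0$. Hence $W(t)\le0$ if $\Theta=0$ or $t<t_1$. Assume from now on that $\Theta>0$ and $t\ge t_1$.

\emph{Step 2: go back to the last switching below the threshold.} Put $R=\Theta/(1-\e^{\vs})$. Since $W(t_1)\le\Theta\le R$, there is a last switching instant $t_j\le t$, $j\ge1$, with $W(t_j)\le R$. Let $N_p$, $T_p$, $\tau_p$ and $\varsigma_p$ now refer to $[t_j,t]$. At each switching $t_k\in(t_j,t]$ we have $W(t_k)>R>0$, and so $\Theta<(1-\e^{\vs})W(t_k)$. With $p=p_k$, \eqref{eq:H1} and \eqref{eq:jump} give
\[
\e^{\varsigma_p}W(t_k)\le W(t_k)-\Theta\le\Omega_pW(t_k^-),\qquad\text{hence}\qquad W(t_k)\le\e^{-\gamma_p\tau_p}W(t_k^-).
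\]
The offset has disappeared. Combining these jump factors with \eqref{eq:flow}, and then using \eqref{eq:B} and \eqref{eq:H1}, we obtain
\begin{equation}\label{eq:W}
W(t)\le R\,\e^{\sum_p\gamma_p(T_p-\tau_pN_p)}\le R\,\e^{-\sum_p\gamma_p\tau_p\hat N_p}=R\,c\,\e^{-\sum_p\varsigma_p\hat N_p}\le\tilde\epsilon .
\end{equation}
This proves \eqref{eq:bound}. By \eqref{eq:sandwich}, Definition \ref{def:gups} holds with $\epsilon=\uk^{-1}(\tilde\epsilon)$ and the $\mathcal{KL}$ function
\[
\beta(r,s)=\uk^{-1}\big(c\,\e^{-\lambda s}\,\ok(r)+\tilde\epsilon\big)-\uk^{-1}(\tilde\epsilon).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:same}
The dwell-time conditions (12) and (13) of \cite{X} are stated for a final time $t_f$. They require $\tau_p(t_j,t_f)>-\ln\Omega_p/\gamma_p$ for stable $p$ and the opposite strict inequality for unstable $p$. Both say that $\varsigma_p(t_j,t_f)<0$. For one signal and one $t_f$ there are finitely many pairs $(p,j)$, so these conditions hold exactly when \eqref{eq:H0} and \eqref{eq:H1} hold at $t=t_f$ for some constants. The best choices of $\vs$ and $\tilde N$ are the maximum and minimum used in \cite{X}, and they give the same $\tilde\epsilon$. Our proof of \eqref{eq:bound} at time $t$ uses \eqref{eq:H0} and \eqref{eq:H1} only at that time, so it covers this finite-horizon setting. Definition \ref{def:gups} concerns all times and all admissible signals, which is why Theorem \ref{thm:main} takes the constants to be common to them. The proof in \cite{X} likewise keeps them fixed as $t\to\infty$.
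\end{remark}

\begin{remark}
The estimate \eqref{eq:Y} is the usual dwell-time computation \cite{HM,Z12,Z17}, and it is also the first term of \cite[Eq.~(15)]{X}. The simplification lies in the treatment of the impulses. Step 2 replaces the expansion (14), the regrouped sum (16) and the series estimate (17) of \cite{X}. After $k$ switchings, those formulas use the dwell-time conditions on $k$ intervals, while Step 2 uses them on one. No passage to the limit is needed, and $\beta$ is explicit. Note that \eqref{eq:W} contains no decaying factor, because the whole margin has been spent on the offset. This is why the threshold is applied to $W$ rather than to $V$.
\end{remark}

\section{Discussion of the hypotheses}\label{sec:hyp}

\subsection{The margin on the initial interval}

The constants $\vs$ and $\tilde N$ of \cite{X} involve only $j\ge1$. Accordingly, when \eqref{eq:H1} holds, the GUPS conclusion remains true with the same $\epsilon$ if \eqref{eq:H0} is weakened to $\varsigma_p(t_0,t)<0$ for all $p$ and $t$.

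Indeed, \eqref{eq:H0} was used only to bound $Y$. Since $\tau_p\le(|\varsigma_p|+|\ln\Omega_p|)/|\gamma_p|$, condition \eqref{eq:H1} gives $\varsigma_p/\tau_p\le-\lambda_1$ on $[t_1,t]$, where
\[
\lambda_1=\min_p\frac{|\gamma_p|\,|\vs|}{|\vs|+|\ln\Omega_p|}>0 .
\]
As in \eqref{eq:Y}, it follows that $Y(t)\le c\,\e^{-\lambda_1(t-t_1)}Y(t_1)$ for $t\ge t_1$. If $p_0$ is stable, then $\gamma_{p_0}\le-\lambda_1$. If $p_0$ is unstable, then \eqref{eq:fast} for $j=0$ and $t<t_1$, together with $\varsigma_{p_0}(t_0,t)<0$, gives $t_1-t_0\le|\hat N_{p_0}\ln\Omega_{p_0}|/\gamma_{p_0}$. In both cases $Y(t)\le M\e^{-\lambda_1(t-t_0)}V(t_0)$ for all $t\ge t_0$, with $M$ independent of the signal. The rest of the proof is unchanged, with $M\e^{-\lambda_1s}$ in place of $c\,\e^{-\lambda s}$ in $\beta$.

\subsection{The counting convention}\label{sec:count}

Read literally, \cite[Definition 2]{X} counts the switchings in the closed interval $[t_j,t]$, and only the active periods that those switchings start. This \emph{literal count} differs from Definition \ref{def:tdadt} in two ways. For $j=0$, the time $T_{p_0}$ is smaller by $d=\min\{t,t_1\}-t_0$. For $j\ge1$, the number $N_{p_j}$ is larger by one.

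The same proof applies when the hypotheses refer to the literal count. The right-hand side of \eqref{eq:Y} gains the factor $\e^{(\gamma_{p_0}+\lambda)d}$. The second inequality of \eqref{eq:W} gains the factor $\e^{\gamma_{p_j}\tau_{p_j}}\le\e^{\vs}/\Omega_{p_j}$. Therefore
\begin{equation}\label{eq:literal}
V(t)\le\e^{(\gamma_{p_0}+\lambda)d}\,c\,\e^{-\lambda(t-t_0)}V(t_0)+\tilde\epsilon\,\max_p\frac{\e^{\vs}}{\Omega_p}.
\end{equation}
If all modes are stable, both new factors are at most one, since \eqref{eq:H0} then implies $\gamma_p\le-\lambda$. So \eqref{eq:bound} holds in that case for either count. With unstable modes, the first factor reflects that the literal count does not limit the length of an unstable initial period. The second factor is attained in the next example.

\subsection{Example}

Take two scalar modes, both with $\dot x=x$, which alternate at the times $t_k=k$, with $t_0=0$. Let
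\[
x(t_k)=\Omega\,x(t_k^-)+\Theta,\qquad 0<\Omega<1 .
\]
This is \eqref{eq:trans} with $\Xi=1$ and $\Phi_k=(\Omega-1)x(t_k^-)+\Theta$. Conditions \eqref{eq:sandwich}--\eqref{eq:jump} hold with $V=|x|$, $\uk(r)=\ok(r)=r$, $\gamma_p=1$ and $\Omega_p=\Omega$.

\emph{a) The constant of \cite{X} can fail under the literal count.} Let $\Omega=\e^{-2}$ and $\Theta=1$. The literal count gives $T_p\le N_p$ on every interval $[t_j,t]$, so one may take $\hat N_p=0$ and $\tau_p=1$. Then $\lambda=1$, $\vs=-1$, $c=1$, $\tilde N=0$ and $\tilde\epsilon=1/(1-\e^{-1})$. However, the solution from $x(0)=0$ satisfies $x(k+1)=\e^{-1}x(k)+1$, and so $x(k^-)\to\e\,\tilde\epsilon$. This limit exceeds $\tilde\epsilon$ and equals the last term of \eqref{eq:literal}.

\emph{b) Strict inequalities without a uniform margin do not suffice.} Let $\Omega=\e^{-1}$ and $\hat N_p=-2$. Under either count $T_p\le N_p+1$, so $\tau_p=(N_p+1)/(N_p+2)$ satisfies \eqref{eq:fast}. Thus $\varsigma_p=\tau_p-1<0$ on every interval $[t_j,t]$. Yet $x(k)=x(0)+k\Theta$, so the system is not GUAS for $\Theta=0$ and not GUPS for $\Theta>0$.

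\section{Conclusion}\label{sec:concl}

We have reproved the GUPS and GUAS criterion of \cite{X} for nonlinear $M^3D$ systems, with its original ultimate bound, under the uniformity and counting conventions of the original proof. Once the free response is subtracted, a single threshold and a single interval control the effect of all the impulses. The same argument gives the corrected bound \eqref{eq:literal} for the literal counting convention.

\end{document}
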